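\documentclass[journal,12pt,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\gen}[1]{\langle#1\rangle}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ag}{ag}

\begin{document}

\title{Approximate and Exact Subgroup Models for Information Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Chong, extending a theorem of Chan and Yeung, showed that the entropies on a finite information lattice can be approximated by the normalized log-indices on a subgroup lattice. We strengthen this result in two respects. First, the lattice and the entropies can be prescribed separately: for every finite lattice $L$, the limits of normalized log-index vectors of subgroup lattices dual to $L$ are exactly the almost entropic functions on $L$. Second, in the interior of the cone of these functions, the approximation can be replaced by an equality at every integer point $h$. That is, some finite group has a subgroup lattice dual to $L$ whose indices are exactly $q^{h(a)}$, $a\in L$, for one integer $q\ge2$. At an arbitrary interior point $h$, the log-indices can be made to match $th$ with an error exponentially small in $t$. The equality can fail on the boundary of the cone. Its proof balances the indices one prime at a time, using the Matom\"aki--Radziwi{\l}{\l} theorem. As an application of the first result, we reduce every linear law involving common information to a single law of joint information, and show that non-negativity and monotonicity imply all continuous laws of common information alone.
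\end{abstract}

\section{Introduction}
Shannon~\cite{Shannon53} proposed to order pieces of information by refinement, so that they form a lattice whose join is joint information and whose meet is common information. Li and Chong~\cite{LiChong} matched every finite information lattice with a lattice of subgroups of a symmetric group $S_N$. Their main theorem states that the logarithms of the indices of these subgroups, divided by $N$, approximate the entropies as closely as desired. For joint entropies this is due to Chan and Yeung~\cite{ChanYeung}. In this paper we ask which vectors can be approximated when the lattice is given in advance, and whether an error is needed at all.

We begin with the obstacles that these two questions present.

\subsection{Two Obstacles}
Let $X$ be a fair bit, and let $X'$ be obtained by flipping $X$ with probability $\epsilon$. The common information of $X$ and $X'$, in the sense of G\'acs and K\"orner~\cite{GacsKorner}, is one bit for $\epsilon=0$ and nothing for $0<\epsilon<1$. A perturbation that hardly affects the joint entropies can thus change the lattice. A limit of entropy vectors therefore comes with no evident lattice of random variables to which the theorem of~\cite{LiChong} could be applied.

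The second obstacle is arithmetic. The indices in~\cite{ChanYeung,LiChong} are multinomial coefficients, and Stirling's formula controls only their size. An identity $|G:G_a|=q^{h(a)}$ requires that, for \emph{every} prime, the exponents of that prime in the indices be proportional to $h$. But a prime between $N/2$ and $N$ occurs at most once in a multinomial coefficient of degree $N$, whatever the entropies are.

\subsection{Results}
Let $L$ be a finite lattice with least element $0$ and greatest element $1\ne0$. Let $K_L$ be the cone of those $h:L\to\mathbb R$ for which $\alpha\mapsto h(\bigvee\alpha)$, $\alpha\subseteq L$, is a limit of joint entropy functions. Common information plays no part in this definition. We consider finite groups $G$ with distinct subgroups $G_a$, $a\in L$, such that
\begin{equation}\label{eq:faithful}
G_0=G,\qquad G_{a\vee b}=G_a\cap G_b,\qquad G_{a\wedge b}=\gen{G_a,G_b}.
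\end{equation}
We prove the following.
\begin{enumerate}
\item The limits of the vectors $\bigl(\frac1N\log|G:G_a|\bigr)_{a\in L}$ with $G=S_N$ are exactly the points of $K_L$ (Theorem~\ref{thm:approx}).
\item If $h$ is interior to $K_L$, there is $\delta>0$ such that, for every large real $t$, we can have $\log|G:G_a|=th(a)+O(e^{-\delta t})$ and $|G|\le e^{O(t)}$ (Theorem~\ref{thm:interior}).
\item If $h$ is interior to $K_L$ and integer-valued, we can have
\[
|G:G_a|=q^{h(a)}\qquad\text{for all }a\in L,
\]
for some integer $q\ge2$ (Theorem~\ref{thm:exact}).
\end{enumerate}
The third statement is our main result. To our knowledge, the second and third are new even for Boolean lattices, the setting of~\cite{ChanYeung}.

\subsection{Earlier Work}
Pudl\'ak and T\r{u}ma~\cite{PudlakTuma} proved that every finite lattice embeds in the lattice of partitions of a finite set. We use their theorem as a black box, and our first result may be read as a version of it with prescribed entropies. The idea of enforcing a lattice operation by gluing new pieces to pairs of points goes back to J\'onsson~\cite{Jonsson}, whose construction is infinite.

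Entropy on lattices of functional dependencies was studied by Harremo\"es~\cite{Harremoes}. Kupavskii and Terekhov~\cite[Sec.~6]{KT} recently showed that an almost entropic vector compatible with a closure system can be approximated, after scaling, by quasi-uniform random vectors that obey the dependencies exactly. In our terms this takes care of the joins; it does not require meets to be common information. Mat\'u\v{s}~\cite{Matus07} proved that interior points of the almost entropic cone are entropic. We extend that statement to lattices in Theorem~\ref{thm:interior}(a). It rests on varying probabilities continuously, which has no counterpart for indices.

The proof of Theorem~\ref{thm:exact} uses two results from analytic number theory, the theorem of Matom\"aki and Radziwi{\l}{\l}~\cite{MR} and the Brun--Titchmarsh inequality~\cite{MV}. Both are stated in Appendix~\ref{app:nt}. Other borrowed ideas are credited where they occur.

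\subsection{Organization}
Section~\ref{sec:models} introduces partition models and group models of a lattice. Section~\ref{sec:iso} is qualitative: it shows how to turn a model that respects only joins into a lattice isomorphism. Section~\ref{sec:approx} contains the approximation and exactness theorems. Section~\ref{sec:laws} applies them to laws of information, and Section~\ref{sec:discussion} closes with a discussion. The longer proofs are in the appendices.

\section{Models of a Finite Lattice}\label{sec:models}
Throughout, logarithms are natural, $[n]=\{1,\dots,n\}$, the letter $p$ denotes a prime, and $v_p(n)$ is the exponent of $p$ in $n$. Random variables take finitely many values unless we say otherwise.

\subsection{The Almost Entropic Cone of a Lattice}
A function on the subsets of a finite set is \emph{almost entropic} if it is a limit of functions $\alpha\mapsto H(Z_i:i\in\alpha)$. These functions form a closed convex cone~\cite{ZhangYeung}, denoted by $\overline{\Gamma}{}^*_n$ when the set is $[n]$. Let $V$ be the space of functions $x:L\to\mathbb R$ with $x(0)=0$, under the maximum norm.

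\begin{definition}
$K_L$ is the set of $h\in V$ such that $\alpha\mapsto h(\bigvee\alpha)$, $\alpha\subseteq L$, is almost entropic.
\end{definition}

This is a closed convex cone of non-decreasing functions. For the lattice of subsets of $[n]$ it is $\overline{\Gamma}{}^*_n$. For $c\in L\setminus\{1\}$, put $r_c(a)=0$ if $a\le c$ and $r_c(a)=1$ otherwise. The next fact is standard; compare~\cite[Thm.~2.11]{KT}.

\begin{proposition}\label{prop:basis}
The functions $r_c$ lie in $K_L$ and form a basis of $V$. In particular, $K_L$ has non-empty interior in $V$.
\end{proposition}
\begin{IEEEproof}
Giving one and the same fair bit to all $a\not\le c$ realizes $r_c\log2$. Suppose $\sum_{c\ne1}\lambda_cr_c=0$, and put $\lambda_1=-\sum_{c\ne1}\lambda_c$. Then $\sum_{c\ge a}\lambda_c=0$ for every $a$, so all $\lambda_c$ vanish by downward induction. Finally, $\dim V=|L|-1$.
\end{IEEEproof}

We write $x\preceq y$ if $y-x$ is a non-negative combination of the $r_c$, and we put $u=\sum_{c\ne1}r_c$. By Proposition~\ref{prop:basis}, there is $\kappa>0$ such that
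\begin{equation}\label{eq:unit}
x\preceq\kappa\|x\|u\qquad\text{for all }x\in V.
\end{equation}

\subsection{Partition Models}
\begin{definition}
A \emph{partition model} of $L$ is a finite non-empty set $\Omega$ with equivalence relations $\sim_a$, $a\in L$, such that $\sim_0$ has one class and $\sim_{a\vee b}$ is the intersection of $\sim_a$ and $\sim_b$. It \emph{preserves meets} if $\sim_{a\wedge b}$ is always the equivalence relation generated by $\sim_a$ and $\sim_b$. It is \emph{faithful} if it preserves meets and the relations $\sim_a$ are distinct.
\end{definition}

Give every point of $\Omega$ a positive probability. The classes of $\sim_a$ then define an information element $m_a$, that is, a random variable up to relabeling. The \emph{entropy vector} $a\mapsto H(m_a)$ lies in $K_L$. In a faithful model, $m_{a\vee b}$ is the joint information and $m_{a\wedge b}$ the common information of $m_a$ and $m_b$, so the $m_a$ form an information lattice isomorphic to $L$.

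The Cartesian product of two faithful models is faithful, since one can move in one coordinate at a time. Under the product distribution the entropy vectors add. A model on $\Omega$ can also be pulled back along any map $\Omega'\to\Omega$, and the pullback of a faithful model along a surjection is faithful.

\subsection{Group Models}
\begin{definition}
A \emph{group model} of $L$ is a finite group $G$ with subgroups $G_a$, $a\in L$, satisfying the first two identities in~\eqref{eq:faithful}. It is \emph{faithful} if the third identity also holds and the $G_a$ are distinct. Its \emph{log-index vector} is $l_G(a)=\log|G:G_a|$.
\end{definition}

The cosets of a uniformly random element of $G$ show that $l_G\in K_L$. Under direct products, indices multiply, and a product of faithful models is faithful. The following is the orbit-partition correspondence of~\cite{LiChong}.

\begin{proposition}\label{prop:young}
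Given a partition model $\Omega$, let $Y_a\le\Sym(\Omega)$ consist of the permutations that map every class of $\sim_a$ to itself. The $Y_a$ form a group model, which is faithful if $\Omega$ is. The index of $Y_a$ is $|\Omega|!/\prod_B|B|!$, where $B$ runs over the classes of $\sim_a$.
\end{proposition}
\begin{IEEEproof}
The claims on intersections and indices are immediate, and the orbits of $Y_a$ determine $\sim_a$. For meets, recall that the transpositions along the edges of a connected graph generate the symmetric group on its vertices.
\end{IEEEproof}

We call this the \emph{Young model} of $\Omega$.

\section{From Models to Lattice Isomorphisms}\label{sec:iso}
In this section we show that meets can be repaired at little cost, first for partitions and then for subgroups.

\subsection{Extension Theorem for Partitions}
\begin{theorem}[Extension Theorem]\label{thm:ext}
Every partition model $\Omega$ of $L$ is the restriction of a partition model $\Omega'\supseteq\Omega$ that preserves meets. Moreover, there is a map $\gamma:\Omega'\to\Omega$ such that, for all $t\in\Omega'$ and $a\in L$, the $\sim_a$-class of $t$ contains $\gamma(t)$ whenever it meets $\Omega$.
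\end{theorem}

Since $\Omega'$ is finite, giving the new points a very small probability changes the entropies very little. The proof, in Appendix~\ref{app:ext}, applies the Pudl\'ak--T\r{u}ma theorem to a lattice slightly larger than $L$. This produces pieces for which one round of gluing is enough.

\subsection{Extension Theorem for Subgroups}
For groups there are no probabilities to make small. We use a wreath product instead, and keep exact account of the indices.

\begin{theorem}\label{thm:wreath}
There is a finite family of maps $\rho_\omega:L\to L$, $\omega\in\Omega^*$, with $\rho_\omega(0)=0$, and for each integer $k\ge0$ there is a faithful group model $Y=Y^{(k)}$, with the following property. For every group model $G$, the group $W=G\wr S_{k+|\Omega^*|}$ carries a faithful group model such that
\begin{equation}\label{eq:wreath}
|W:W_a|=|Y:Y_a|\cdot|G:G_a|^k\prod_{\omega\in\Omega^*}|G:G_{\rho_\omega(a)}|\qquad(a\in L).
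\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:wreath}. Define a linear map $\Phi_k:V\to V$, with integer matrix, by
\[
(\Phi_kx)(a)=kx(a)+\sum_{\omega\in\Omega^*}x(\rho_\omega(a)).
\]
Then~\eqref{eq:wreath} says that $l_W=\Phi_kl_G+l_Y$. Since $\Phi_k/k$ tends to the identity, we have the following.

\begin{proposition}\label{prop:phi}
If $h$ is interior to $K_L$, then for all large $k$ the map $\Phi_k$ is invertible and $\Phi_k^{-1}h$ is interior to $K_L$.
\end{proposition}

\section{Approximation and Exactness Theorems}\label{sec:approx}
We now turn to entropies and indices. Each of the three theorems below assumes more about $h$ than the one before it, and represents $h$ more accurately.

\subsection{Approximation with a Prescribed Lattice}
\begin{theorem}[Approximation Theorem]\label{thm:approx}
For $h\in V$, the following are equivalent.
\begin{enumerate}
\item[(i)] $h\in K_L$.
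\item[(ii)] $h$ is a limit of entropy vectors of faithful partition models of $L$.
\item[(iii)] For all large $N$, the group $S_N$ carries a faithful group model of $L$, and these can be chosen so that $l_{S_N}/N\to h$.
\end{enumerate}
\end{theorem}

The approximation theorem of~\cite{LiChong} is the case of (iii) in which $L$ is already an information lattice and $h$ is its entropy vector. (If its least element has positive entropy, adjoin a new one. We normalize by the degree $N$, as the proof in~\cite{LiChong} does.) In Theorem~\ref{thm:approx}, $h$ need not be the entropy vector of any random variables. The proof is in Appendix~\ref{app:approx}.

\subsection{Exponentially Small Error in the Interior}
\begin{theorem}\label{thm:interior}
Let $h$ be interior to $K_L$.
\begin{enumerate}
\item[(a)] $h$ is the entropy vector of a faithful partition model of $L$.
\item[(b)] There are $C,\delta>0$, depending on $L$ and $h$, such that for every sufficiently large real $t$ some faithful group model $W$ satisfies
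\[
\|l_W-th\|\le Ce^{-\delta t}\qquad\text{and}\qquad|W|\le e^{Ct}.
\]
\end{enumerate}
\end{theorem}

For comparison, the construction in~\cite{ChanYeung,LiChong} has additive error $O(\log N)$ at scale $t=N$, in a group of order $N!$. Part (b) reaches normalized accuracy $\epsilon$ in a group whose order is polynomial in $1/\epsilon$. Faster than exponential decay is impossible: if $e^{th(1)}$ lies midway between two integers, the error at $a=1$ is at least a constant times $e^{-th(1)}$. The proof is in Appendix~\ref{app:approx}.

\subsection{Exact Representation of Integer Points}
\begin{theorem}[Exactness Theorem]\label{thm:exact}
Let $h$ be an integer-valued interior point of $K_L$. Then there are a faithful group model $G$ of $L$ and an integer $q\ge2$ such that
\[
|G:G_a|=q^{h(a)}\qquad\text{for all }a\in L.
\]
\end{theorem}

Thus every rational ray in the interior of $K_L$ contains a log-index vector. For Boolean lattices we obtain an exact form of the Chan--Yeung theorem.

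\begin{corollary}
For every integer-valued interior point $h$ of $\overline{\Gamma}{}^*_n$, there are a finite group $G$, subgroups $G_1,\dots,G_n$, and an integer $q\ge2$ such that $|G:\bigcap_{i\in\alpha}G_i|=q^{h(\alpha)}$ for all non-empty $\alpha\subseteq[n]$.
\end{corollary}

The word ``interior'' cannot be omitted. Let $h$ be the rank function on the lattice of flats of the direct sum of the Fano and non-Fano matroids. It is a sum of two linear rank functions, so it lies in $K_L$. Indices $q^{h(a)}$ would give partition representations of degree $q$ for both matroids. The first forces $q$ to be a power of $2$, and the second forces $q$ to be odd~\cite{Matus99}.

The proof of Theorem~\ref{thm:exact}, in Appendix~\ref{app:exact}, runs as follows. We multiply Young models of all degrees up to $M$, with multiplicities chosen so that the exponents of every prime are proportional to one fixed vector close to $h$, apart from a truncation error. This leaves a surplus at the small primes, while the error dominates at primes near $M$. Point stabilizers in symmetric groups let us correct the exponents at an integer $n$ by disturbing those at $n+1,\dots,n+s$. The next lemma, proved in Appendix~\ref{app:nt}, shows that such corrections can be passed down to the small primes at a cost that the surplus covers.

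\begin{lemma}\label{lem:nt}
For each integer $s\ge1$ there is $X_0\ge2$ with the following property. Let $C\ge1$, and let $\varphi:\{1,2,\dots\}\to[0,\infty]$ satisfy $\varphi(p)\le1$ for all primes $p\le X_0$, and
\begin{align}
\varphi(m)\le\varphi(mn)&\le\varphi(m)+\varphi(n),\label{eq:sub}\\
\varphi(n)&\le C\max_{1\le i\le s}\varphi(n+i)\label{eq:shift}
\end{align}
for all $m,n\ge1$. Then $\varphi$ is finite, and $\varphi(p)\le\exp\bigl(O((\log\log p)^2)\bigr)$ as $p\to\infty$.
\end{lemma}

\section{Laws of Common Information and Laws of Joint Information}\label{sec:laws}
Li and Chong used their approximation to transfer laws between information elements and subgroups. Theorem~\ref{thm:approx} allows a further step: common information can be eliminated from a law altogether.

\subsection{Continuous Laws for General Lattice Terms}
Let $E_1,\dots,E_k$ be terms built from $x_1,\dots,x_n$ with $\vee$ and $\wedge$. In the free lattice on $x_1,\dots,x_n$, take all joins of non-empty sets of variables and subterms, and adjoin a new least element. The result is a finite lattice $\Lambda$. For random variables $Z_a$ indexed by a lattice, we write $\bar Z_a=(Z_b:b\le a)$.

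\begin{theorem}\label{thm:laws}
For continuous $f:\mathbb R^k\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $f(H(E_1),\dots,H(E_k))\ge0$ whenever finite-valued information elements are substituted for $x_1,\dots,x_n$.
\item[(ii)] The same holds for discrete information elements of finite entropy.
\item[(iii)] $f(h(E_1),\dots,h(E_k))\ge0$ for all $h\in K_\Lambda$.
\end{enumerate}
If $f(y)=\sum_i\lambda_iy_i$, they are also equivalent to the validity, for all random variables $Z_a$, $a\in\Lambda$, of the inequality
\begin{equation}\label{eq:law}
\sum_i\lambda_iH(\bar Z_{E_i})+\Bigl(\sum_i|\lambda_i|\Bigr)\sum_{a,b\in\Lambda}H(\bar Z_{a\vee b}\mid\bar Z_a,\bar Z_b)\ge0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Clearly (ii) implies (i). Assume (i). Joins in $\Lambda$ are those of the free lattice, and a meet of the free lattice that belongs to $\Lambda$ is also a meet in $\Lambda$. Hence, in a faithful partition model of $\Lambda$, substituting $m_{x_j}$ for $x_j$ turns $E_i$ into $m_{E_i}$. Theorem~\ref{thm:approx} and continuity give (iii).

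Assume (iii), and take $n$ discrete information elements of finite entropy, viewed as partitions of their joint support. Evaluation at these elements preserves the joins of $\Lambda$. The resulting entropy vector lies in $K_\Lambda$, because joint entropies of discrete variables are limits of those of their finite-valued truncations. This gives (ii).

If~\eqref{eq:law} is valid, apply it to variables whose joint entropies tend to $\alpha\mapsto h(\bigvee\alpha)$. The conditional entropies tend to zero, and (iii) follows. Conversely, assume (iii). Apply Lemma~\ref{lem:joins} of Appendix~\ref{app:approx} to $N$ independent copies of $(Z_a)$, insert the resulting entropy vector in (iii), and divide by $N$. Letting $N\to\infty$ gives~\eqref{eq:law}.
\end{IEEEproof}

\subsection{Two Complete Lists of Laws}
For non-empty $\alpha\subseteq[n]$, let $m^\alpha$ and $m_\alpha$ denote the joint and the common information of $m_i$, $i\in\alpha$. It was shown in~\cite{LiChong} that $H(m_\alpha)$ is in general neither submodular nor supermodular. We can now list all the continuous laws that it does obey.

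\begin{corollary}\label{cor:lists}
(a) For every $n$, the closure of the set of vectors $(H(m_\alpha))_\alpha$ consists of all non-negative non-increasing functions of $\alpha$.

(b) For $n=3$, the closure of the set of vectors $(H(m^\alpha),H(m_\beta))_{\alpha,\beta}$ is defined by the polymatroid axioms for the joint entropies, the identities $H(m^i)=H(m_i)$, and
\[
0\le H(m_{123})\le H(m_{ij})\le I(m_i;m_j)\qquad(i\ne j).
\]
\end{corollary}
\begin{IEEEproof}
The conditions are known to be necessary~\cite{GacsKorner,LiChong}. For sufficiency, form $\Lambda$ from all joins and all meets $x_\beta$ of variables. Let $Z_\beta$ be any random variables such that $Z_\beta$ is a function of $Z_\alpha$ when $\alpha\subseteq\beta$. We have $x_\beta\le\bigvee_jx_{\alpha_j}$ only if some $\alpha_j\subseteq\beta$, as one sees by evaluating in $\{0,1\}$ at the indicator of $\beta$. So $a\mapsto(Z_\beta:x_\beta\le a)$ is a partition model of $\Lambda$. By Theorem~\ref{thm:approx}, the vector $(H(Z_i:i\in\alpha),H(Z_\beta))$ is a limit of vectors $(H(m^\alpha),H(m_\beta))$.

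For (a), take the $Z_\beta$ to be initial segments, with the prescribed entropies, of one finite sequence of independent variables.

For (b), let $e_J(\alpha)=\min(1,|\alpha\cap J|)$ and $e(\alpha)=\min(2,|\alpha|)$. Every polymatroid on three elements has the form $be+\sum_Jb_Je_J$ with non-negative coefficients~\cite{ZhangYeung,Hammer}. Since $e_{12}+e_{13}+e_{23}=e_{123}+e$, we may assume that some $b_{ij}$ is zero. The mutual informations are $b_{ij}+b_{123}$, so the value prescribed for $H(m_{123})$ is at most $b_{123}$. Realize each $b_Je_J$ by an independent source known to the members of $J$, made up of suitable independent pieces. Take $Z_{123}$ from the source $123$, and obtain $Z_{ij}$ by adding further pieces of the sources $123$ and $ij$. A multiple of $e$ is realized by two fair bits and their sum, with $Z_\beta$ constant for $|\beta|\ge2$. The two parts can be combined because $K_\Lambda$ is a convex cone.
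\end{IEEEproof}

\section{Discussion}\label{sec:discussion}
For a fixed finite lattice, information lattices and subgroup lattices generate the same closed cone, and that cone is determined by joint entropies alone. In its interior the correspondence is much closer than Stirling's formula suggests. Every point is an entropy vector, and every rational ray contains a log-index vector.

Several questions remain. We have not described $K_L$ itself, a problem that includes the description of $\overline{\Gamma}{}^*_n$. On the boundary of $K_L$, Theorem~\ref{thm:approx} comes with no rate. Finally, we give no useful bound on the integer $q$ in Theorem~\ref{thm:exact}, and our construction lets it have very many prime factors. It would be interesting to know how few are needed.

\appendices

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}
A family of equivalence relations $\sim_a$ is a partition model exactly when, for each pair $x,y$, there is an element $\ag(x,y)\in L$ such that
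\[
x\sim_ay\iff a\le\ag(x,y).
\]
We call it the \emph{agreement} of $x$ and $y$. Transitivity gives $\ag(x,y)\wedge\ag(y,z)\le\ag(x,z)$.

\begin{lemma}\label{lem:piece}
For each $c\ne1$ there is a meet-preserving partition model $S$ of $L$ with two points $s,s'$ such that $\ag(s,s')=c$ and, for every $t\in S$, the elements $\ag(t,s)$ and $\ag(t,s')$ are comparable.
\end{lemma}
\begin{IEEEproof}
We use a doubling construction in the manner of Day~\cite{Day}. Let
\[
L'=\{(a,i)\in L\times\{0,1\}:\ i=0\text{ or }a\not\le c\},
\]
with the product order. This set has a least element and is closed under componentwise joins, so it is a lattice. The map $a\mapsto\hat a=(a,r_c(a))$ preserves joins and the least element. It also preserves meets, since $(x,i)\le\hat a$ in $L'$ if and only if $x\le a$.

By~\cite{PudlakTuma}, the dual of $L'$ embeds in the lattice of equivalence relations on a finite set. Choose points $s,s'$ that are related by $\sim_{(1,0)}$ but not by $\sim_{(1,1)}$, and let $S$ be their $\sim_{(0,0)}$-class. Then $S$ is a meet-preserving model of $L'$, in which $s$ and $s'$ have agreement $(1,0)$. Through $a\mapsto\hat a$ it becomes a meet-preserving model of $L$, with $\ag(s,s')=c$.

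Let $t\in S$, $a=\ag(t,s)$ and $b=\ag(t,s')$. Suppose that $a\not\le c$ and $b\not\le c$. Then $t\sim_{(a,1)}s$ and $t\sim_{(b,1)}s'$. Since $s'\sim_{(1,0)}s$, we also have $t\sim_{(b,0)}s$. Taking the join gives $t\sim_{(a\vee b,1)}s$. Hence $s\sim_{(b,1)}t\sim_{(b,1)}s'$, which is impossible because $(b,1)\not\le(1,0)$. So we may assume by symmetry that $b\le c$. Then $b=\ag(t,s')\wedge\ag(s',s)\le a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ext}]
For each pair $\{x,y\}\subseteq\Omega$ with $c=\ag(x,y)\ne1$, take a new copy $S_{xy}$ of the model in Lemma~\ref{lem:piece}, and identify $s,s'$ with $x,y$. Let $\Omega'$ be the union of the \emph{pieces} $\Omega$ and $S_{xy}$, and let $\approx_a$ be the equivalence relation generated by the relations $\sim_a$ of all pieces. For $t\in S_{xy}\setminus\Omega$, let $\gamma(t)$ be one of $x,y$ having the larger agreement with $t$, and let $e(t)$ be that agreement. For $t\in\Omega$, put $\gamma(t)=t$ and $e(t)=1$.

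Fix $a$. The points $x,y$ are $\sim_a$-related in $S_{xy}$ if and only if they are so in $\Omega$. Hence the gluing never merges two classes of one piece. The classes of $\approx_a$ are therefore of two kinds: the classes of the $S_{xy}$ that miss $\Omega$, and the classes of $\Omega$, each enlarged by the classes of the $S_{xy}$ that meet it. A point $t$ lies in a class of the second kind exactly when $a\le e(t)$, and that class then contains $\gamma(t)$. This is the stated property of $\gamma$.

If $t,t'$ lie in a common piece, then $t\approx_at'$ if and only if $t\sim_at'$ in that piece. Otherwise,
\[
t\approx_at'\iff a\le e(t)\wedge\ag(\gamma(t),\gamma(t'))\wedge e(t').
\]
Every pair thus has an agreement, so $\Omega'$ is a partition model, and it restricts to $\Omega$.

It remains to show that $\approx_{a\wedge b}$ is generated by $\approx_a$ and $\approx_b$, both of which it contains. It suffices to consider a pair related by $\sim_{a\wedge b}$ within one piece. In $S_{xy}$ the claim holds because that model preserves meets. A pair in $\Omega$ either has agreement $1$, and is then related by $\sim_a$, or lies in some $S_{xy}$.
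\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:wreath}}\label{app:wreath}
\begin{IEEEproof}
On the set $\Omega_*=\{\omega_c:c\in L\}$, put $\omega_c\sim_a\omega_d$ if $c=d$ or $a\le c\wedge d$. This is a partition model. The classes of $\sim_a$ are $\{\omega_c:c\ge a\}$ and the singletons $\{\omega_c\}$ with $a\not\le c$. The class of $\omega_1$ determines $a$. Hence the extension $\Omega^*$ of $\Omega_*$ given by Theorem~\ref{thm:ext} is faithful.

For $\omega\in\Omega^*$, let $Q$ be the intersection of its $\sim_a$-class with $\Omega_*$, and define
\[
\rho_\omega(a)=\begin{cases}
a&\text{if }Q=\{\omega_c:c\ge a\},\\
c&\text{if }Q=\{\omega_c\}\text{ with }a\not\le c,\\
1&\text{if }Q=\emptyset.
\end{cases}
\]
Then $\rho_\omega(0)=0$, the map $\rho_{\omega_1}$ is the identity, and $\rho_\omega(a)$ depends only on the $\sim_a$-class of $\omega$. We need two more properties.

\emph{Each $\rho_\omega$ preserves joins.} Let $\gamma(\omega)=\omega_c$ and $e=\ag(\omega,\omega_c)$. By Theorem~\ref{thm:ext}, $\rho_\omega(a)$ equals $1$ if $a\not\le e$, equals $c$ if $a\le e$ and $a\not\le c$, and equals $a$ if $a\le e\wedge c$. Now compare $\rho_\omega(a\vee b)$ with $\rho_\omega(a)\vee\rho_\omega(b)$. If $a$ or $b$ is not below $e$, both equal $1$. Otherwise, if $a$ or $b$ is not below $c$, both equal $c$. In the remaining case both equal $a\vee b$.

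\emph{If $c\le a$, every class of $\sim_c$ contains a point $\omega$ with $\rho_\omega(a)=\rho_\omega(c)$.} In the class of $\omega_1$, take $\omega_c$; both values are $c$. In a class containing $\omega_d$ with $c\not\le d$, take $\omega_d$; both values are $d$. In a class that misses $\Omega_*$, take any point; both values are $1$.

Let $\Omega_k$ be obtained from $\Omega^*$ by adding $k$ copies of $\omega_1$, and let $\rho_\omega$ be the identity for each copy. This is a pullback along a surjection, so its Young model $Y$ is faithful. Given a group model $G$, put
\[
W=G^{\Omega_k}\rtimes\Sym(\Omega_k),\qquad W_a=\Bigl(\prod_{\omega\in\Omega_k}G_{\rho_\omega(a)}\Bigr)\rtimes Y_a.
\]
Each $W_a$ is a subgroup, because $\rho_\omega(a)$ is constant on the orbits of $Y_a$. The $W_a$ are distinct, $W_0=W$, and~\eqref{eq:wreath} holds. By the first property, $W_{a\vee b}=W_a\cap W_b$.

Let $c=a\wedge b$. The group $\gen{W_a,W_b}$ lies in $W_c$ and contains $\gen{Y_a,Y_b}=Y_c$. By the second property, it contains the factor $G_{\rho_\omega(c)}$ at one coordinate $\omega$ of each orbit of $Y_c$. Conjugating by $Y_c$ gives these factors at all coordinates. Hence $\gen{W_a,W_b}=W_c$.
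\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:approx} and~\ref{thm:interior}}\label{app:approx}
We first make approximate functional dependencies exact. That this is possible is known~\cite[Sec.~6]{KT}. We give a quantitative form, using Wyner's bound on the rank of an outcome~\cite{Wyner}. With $\zeta$ the Riemann zeta function, put
\[
\theta(\delta)=\inf_{y>1}\bigl(y\delta+\log\zeta(y)\bigr)\qquad(\delta\ge0).
\]
Then $\theta(\delta)\to0$ as $\delta\to0$, and $\theta(N\delta)/N\to\delta$ as $N\to\infty$.

\begin{lemma}\label{lem:joins}
Let $Z_a$, $a\in L$, be random variables, and let $\delta_{ab}=H(\bar Z_{a\vee b}\mid\bar Z_a,\bar Z_b)$. Some partition model has an entropy vector $g$ with
\[
0\le g(c)-H(\bar Z_c)\le\sum_{a,b\in L}\theta(\delta_{ab})\qquad\text{for all }c\ne0.
\]
\end{lemma}
\begin{IEEEproof}
Given $(\bar Z_a,\bar Z_b)$, list the values of $\bar Z_{a\vee b}$ in order of decreasing conditional probability. Let $R_{ab}$ be the position of the actual value. The $j$th value has conditional probability at most $1/j$, so $\mathbb E\log R_{ab}\le\delta_{ab}$. Gibbs' inequality against the distribution $j^{-y}/\zeta(y)$ gives $H(R_{ab})\le\theta(\delta_{ab})$.

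Let $R=(R_{ab})_{a,b}$. Put $X_c=(\bar Z_c,R)$ for $c\ne0$, and let $X_0$ be constant. Then $X_{a\vee b}$ and $(X_a,X_b)$ determine each other. So the $X_c$ define the required model on their joint support.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:approx}]
Assume (i), and let $\eta>0$. Choose variables $Z_a$ whose joint entropies are within $\eta$ of $\alpha\mapsto h(\bigvee\alpha)$. Then $|H(\bar Z_a)-h(a)|\le\eta$ and $\delta_{ab}\le2\eta$. By Lemma~\ref{lem:joins}, $h$ is a limit of entropy vectors of partition models. Extend such a model by Theorem~\ref{thm:ext}, and move a small positive probability to the new points. Then multiply by the faithful model $\Omega^*$ of Appendix~\ref{app:wreath}, with a positive distribution nearly concentrated at one point. The product is faithful, and both steps change the entropies as little as we wish. This proves (ii).

Next, take a faithful model $\Omega$ with distribution $P$. For large $N$, choose a surjection $[N]\to\Omega$ whose fibers have sizes $NP(\omega)+O(1)$. The Young model of the pullback is faithful. By Stirling's formula, its log-indices are $NH(m_a)+O(\log N)$. A diagonal argument now shows that (ii) implies (iii).

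Finally, (iii) implies (i), since log-index vectors lie in the closed cone $K_L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:interior}]
(a) Let $\mathcal R$ be the set of entropy vectors of faithful partition models. It is closed under addition and dense in $K_L$. On $\Omega^*$, give probability $\eta$ to each point other than $\omega_1$. When probability is moved from $\omega_1$ to $\omega_c$, $c\ne1$, the derivative of $H(m_a)$ is the logarithm of the ratio of the probabilities of their $\sim_a$-classes. As $\eta\to0$, this equals $r_c(a)\log(1/\eta)+O(1)$. By Proposition~\ref{prop:basis}, the map from distributions to entropy vectors has surjective derivative when $\eta$ is small. Its value tends to $0$ with $\eta$. So $\mathcal R$ contains non-empty open sets $O$ in every neighborhood of $0$. Choose one with $h-O\subseteq K_L$. The open set $h-O$ meets $\mathcal R$, and hence $h\in\mathcal R+O\subseteq\mathcal R$.

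(b) Fix $k$ as in Proposition~\ref{prop:phi}, let $h'=\Phi_k^{-1}h$, and choose $\delta>0$ with $h'-2\delta u\in K_L$. By Theorem~\ref{thm:approx} and~\eqref{eq:unit}, there are a group model $F$ and $\lambda>0$ such that $\lambda l_F\preceq h'-\delta u$. Write
\[
th'-\Phi_k^{-1}l_Y-\lfloor\lambda t\rfloor l_F=\sum_{c\ne1}y_cr_c.
\]
Then $\delta t-O(1)\le y_c\le O(t)$. Put $n_c=\lfloor e^{y_c}\rfloor$. The cyclic group of order $n_c$ is a group model with log-index vector $r_c\log n_c$, if we assign the whole group to all $a\le c$ and the trivial subgroup to the other $a$. Let $G$ be the product of these cyclic models and $\lfloor\lambda t\rfloor$ copies of $F$. Then $|G|\le e^{O(t)}$ and
\[
l_G=th'-\Phi_k^{-1}l_Y+O(e^{-\delta t}).
\]
Theorem~\ref{thm:wreath} gives a faithful model $W$ with $l_W=\Phi_kl_G+l_Y=th+O(e^{-\delta t})$. Since $k$ is fixed, $|W|\le e^{O(t)}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:nt}}\label{app:nt}
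Besides Mertens' estimate $\sum_{p\le X}1/p=\log\log X+\mathrm{const}+o(1)$, we use the following two results.

\begin{proposition}[{Matom\"aki--Radziwi{\l}{\l}~\cite[Thm.~1]{MR}}]\label{prop:MR}
There are absolute constants $C_1,C_2$ such that, for every multiplicative function $g$ with values in $[-1,1]$, all $2\le J\le Y$, and all $\epsilon>0$,
\[
\Bigl|\frac1J\sum_{n\le m\le n+J}g(m)-\frac1Y\sum_{Y\le m\le2Y}g(m)\Bigr|\le\epsilon+C_1\frac{\log\log J}{\log J}
\]
holds for all integers $n\in[Y,2Y]$, with at most
\[
C_2Y\Bigl(\frac{(\log J)^{1/3}}{\epsilon^2J^{\epsilon/25}}+\frac1{\epsilon^2(\log Y)^{1/50}}\Bigr)
\]
exceptions.
\end{proposition}

\begin{proposition}[Brun--Titchmarsh~\cite{MV}]\label{prop:BT}
If $y>p$ and $p\nmid b$, the number of primes $\ell\le y$ with $\ell\equiv b\pmod p$ is at most $2y/\bigl((p-1)\log(y/p)\bigr)$.
\end{proposition}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:nt}]
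Put $\beta=1/(10s)$. Apply Proposition~\ref{prop:MR} with $\epsilon=\beta/2$ and with $J$ a sufficiently large multiple of $s$. We obtain $X_0\ge\max(J,1/\beta)$ such that, for $Y\ge X_0$ and every multiplicative $g$ with values in $\{0,1\}$,
\begin{equation}\label{eq:short}
\frac1J\sum_{n<m\le n+J}g(m)\ge\frac1Y\sum_{Y<m\le2Y}g(m)-\beta
\end{equation}
for all but at most $\beta Y/4$ integers $n\in(Y,2Y]$. By Mertens' estimate, we can enlarge $X_0$ so that
\begin{equation}\label{eq:mertens}
\sum_{X<p\le2X^{1+\beta/2}}\frac1p\le\beta\qquad(X\ge X_0).
\end{equation}
Both $J$ and $X_0$ depend only on $s$.

For $T\ge1$, call a prime \emph{$T$-bad} if $\varphi(p)>T$. Let $\mu(T,X)$ be the sum of $1/p$ over the $T$-bad primes $p\le X$. By hypothesis, $\mu(1,X_0)=0$. By~\eqref{eq:sub}, an integer $m\ge2$ with no $T$-bad prime factor satisfies $\varphi(m)\le T\log_2m$.

\emph{Step 1: passing to a larger scale.} Suppose that $X\ge X_0$ and $\mu(T,X)\le\beta$. Put
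\[
Y=X^{1+\beta/2},\qquad T'=C^JT\log_2(3Y).
\]
We claim that $\mu(T',Y)\le\beta$.

Let $g$ be the indicator of the integers with no $T$-bad prime factor; it is multiplicative. By~\eqref{eq:mertens}, $\mu(T,2Y)\le2\beta$, so $g$ vanishes on at most $4\beta Y$ integers up to $2Y$. The interval $(Y,2Y]$ contains at least $(1-\beta)Y$ integers. Hence the right side of~\eqref{eq:short} is at least $1-6\beta>1-1/s$.

Let $n\in(Y,2Y]$ satisfy~\eqref{eq:short}, and cut $(n,n+J]$ into blocks of $s$ consecutive integers. On some block $g$ is identically $1$, and there $\varphi\le T\log_2(3Y)$. By~\eqref{eq:shift}, shifting a block one step to the left multiplies such a bound by at most $C$. After at most $J$ shifts the block contains $n$, so $\varphi(n)\le T'$. By~\eqref{eq:sub}, $n$ has no $T'$-bad prime factor. Thus at most $\beta Y/4$ integers in $(Y,2Y]$ have such a factor.

Suppose that $\mu(T',Y)>\beta$. All $T'$-bad primes exceed $X_0\ge1/\beta$. So we can select a set of them, all at most $Y$, whose reciprocals have sum $\nu\in(\beta,2\beta]$. By inclusion--exclusion, the number of integers in $(Y,2Y]$ divisible by a selected prime is at least
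\[
\sum_p\Bigl\lfloor\frac Yp\Bigr\rfloor-\sum_{p<p'}\frac{2Y}{pp'}\ \ge\ \frac{Y\nu}2-Y\nu^2\ \ge\ \frac{Y\nu}4\ >\ \frac{\beta Y}4,
\]
where we used $\nu\le1/5$. This contradiction proves the claim.

\emph{Step 2: iteration.} Start from $T=1$ at the scale $X_0$. For $X\ge X_0$, we reach a scale between $X$ and $X^2$ after $O(\log\log X)$ applications of Step~1. Each application multiplies $T$ by $O(\log X)$. Hence there is $T(X)$ with
\begin{equation}\label{eq:TX}
\mu(T(X),X)\le\beta,\qquad T(X)\le\exp\bigl(O((\log\log X)^2)\bigr).
\end{equation}

\emph{Step 3: individual primes.} Let $p>X_0$, so that $p>10s$. Put $A=1+160s$, $X=p^A$, and $T=T(X)$. Fix $i\in[s]$. We count the $m\in[X]$ for which $pm+i$ has a $T$-bad prime factor $\ell$. Note that $p\nmid pm+i$ and $pm+i\le2pX$.

A prime $\ell\le X$ divides $pm+i$ for at most $X/\ell+1\le2X/\ell$ values of $m$. By~\eqref{eq:TX}, the $T$-bad primes up to $X$ account for at most $2\beta X$ values.

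If $\ell>X$, then $pm+i=d\ell$ with $d<2p$ and $p\nmid d$. For fixed $d$, the prime $\ell$ determines $m$, is at most $2pX/d$, and lies in one non-zero residue class modulo $p$. Since $2X/d>p^{A-1}$, Proposition~\ref{prop:BT} bounds the number of these $m$ by
\[
\sum_{d<2p}\frac{4pX}{d(p-1)(A-1)\log p}\le\frac{8X(1+\log2p)}{(A-1)\log p}\le\frac{16X}{A-1}=\beta X.
\]

Over all $i\in[s]$, at most $3s\beta X<X$ values of $m$ are counted. For any other $m\in[X]$, inequalities~\eqref{eq:sub} and~\eqref{eq:shift} give
\[
\varphi(p)\le\varphi(pm)\le C\max_{1\le i\le s}\varphi(pm+i)\le C\,T(p^A)\log_2(2p^{A+1}).
\]
Together with~\eqref{eq:TX}, this proves the bound for primes. Finiteness of $\varphi$ follows from~\eqref{eq:sub}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $\mathbf V=\bigoplus_pV$ be the space of finitely supported families of elements of $V$ indexed by the primes. For an integer $n\ge1$ and $x\in V$, let $n\otimes x\in\mathbf V$ have $p$-component $v_p(n)x$. This is linear in $x$, and $(mn)\otimes x=m\otimes x+n\otimes x$. The \emph{valuation vector} $v(G)\in\mathbf V$ of a group model has $p$-component $a\mapsto v_p(|G:G_a|)$. Valuation vectors add under direct products.

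\begin{proposition}\label{prop:cone}
Let $h$ be interior to $K_L$. Let $\cC\subseteq\mathbf V$ be the convex cone of all finite sums
\[
\sum_j\lambda_jv(G^j)+\sum_p\tau_p\,(p\otimes h),
\]
where the $G^j$ are group models, $\lambda_j\ge0$, and $\tau_p\in\mathbb R$. Then $\cC=\mathbf V$.
\end{proposition}

No closure is taken in the definition of $\cC$, and the models need not be faithful.

\begin{IEEEproof}
Choose $\delta>0$ with $h-2\delta u\in K_L$, and put $s=|L|$.

\emph{Step 1: cyclic groups.} The cyclic model of order $n$ used in Appendix~\ref{app:approx} has valuation vector $n\otimes r_c$. Hence
\begin{equation}\label{eq:cyclic}
n\otimes x\in\cC\qquad\text{for all }n\ge1\text{ and }x\succeq0.
\end{equation}

\emph{Step 2: point stabilizers.} Let $U\subseteq L$ be a non-empty up-set with $0\notin U$, and write $L\setminus U=\{c_1,\dots,c_t\}$. In $G=S_{n+t-1}$, let $G_a$ be the pointwise stabilizer of $I_a=\{j\in[t]:a\not\le c_j\}$. Since $I_0=\emptyset$ and $I_{a\vee b}=I_a\cup I_b$, this is a group model. Its indices are
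\[
|G:G_a|=(n+t-1)(n+t-2)\cdots(n+t-|I_a|).
\]
The factor $n+i$, $0\le i<t$, is present exactly when $|I_a|\ge t-i$. In particular, the factor $n$ is present exactly when $a\in U$. So $v(G)$ equals $n\otimes1_U$ plus terms $(n+i)\otimes y$, with $i\in[s]$ and with $y\in V$ independent of $n$.

The function $h-\delta u$ lies in $K_L$. It is therefore non-decreasing, and is a non-negative combination of such indicators $1_U$. Consequently there are $y_1,\dots,y_s\in V$ with
\[
n\otimes(h-\delta u)+\sum_{i=1}^s(n+i)\otimes y_i\in\cC\qquad\text{for all }n\ge1.
\]
Choose $D\ge1$ with $y_i\preceq\delta Du$ for all $i$. Subtract $n\otimes h$, use~\eqref{eq:cyclic}, and divide by $\delta$. We obtain
\begin{equation}\label{eq:window}
D\sum_{i=1}^s(n+i)\otimes u-n\otimes u\in\cC\qquad\text{for all }n\ge1.
\end{equation}

\emph{Step 3: the cost of a correction.} Take $X_0$ from Lemma~\ref{lem:nt}, and put $z=\sum_{p\le X_0}p\otimes u\in\cC$. Define
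\[
\varphi(n)=\inf\{t\ge0:\ tz-n\otimes u\in\cC\},
\]
with $\inf\emptyset=\infty$. Since $z\in\cC$, we have $tz-n\otimes u\in\cC$ for every $t>\varphi(n)$. By~\eqref{eq:cyclic}, $\varphi(p)\le1$ for $p\le X_0$, and $\varphi(m)\le\varphi(mn)$. Adding two elements of $\cC$ gives $\varphi(mn)\le\varphi(m)+\varphi(n)$. By~\eqref{eq:window}, $\varphi(n)\le D\sum_{i=1}^s\varphi(n+i)$. So Lemma~\ref{lem:nt} applies with $C=sD$. Thus $\varphi$ is finite,
\begin{equation}\label{eq:cost}
(\varphi(p)+1)z-p\otimes u\in\cC\ \text{ for all }p,\qquad\text{and}\qquad\sum_{p\le M}(\varphi(p)+1)\le M^{1+o(1)}.
\end{equation}

\emph{Step 4: a mixture of Young models.} For a partition model $\Omega$ with distribution $P$, and for $1<\sigma<2$, consider the Tsallis entropies
\[
g_\sigma(a)=\frac1{\sigma-1}\Bigl(1-\sum_BP(B)^\sigma\Bigr),
\]
where $B$ runs over the classes of $\sim_a$. As $\sigma\to1$, $g_\sigma$ tends to the entropy vector. By Theorem~\ref{thm:approx}, we can fix $\Omega$, $P$, and $\sigma$ with $\|g_\sigma-(h-2\delta u)\|\le\delta/\kappa$. By~\eqref{eq:unit},
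\begin{equation}\label{eq:tsallis}
g_\sigma\preceq h-\delta u.
\end{equation}

Draw $N$ independent points from $P$, pull the model back to $[N]$, and let $G^N$ be the resulting random Young model. Its index at $a$ is $N!/\prod_BN_B!$, where $N_B$ is binomial with parameters $N$ and $P(B)$. We weight the degree $N\ge2$ by
\[
w_N=\frac{\Gamma(N-\sigma)}{N!},\qquad 0<w_N=O(N^{-1-\sigma}).
\]
These weights are only rescaled by binomial thinning, a property familiar from discrete stable laws~\cite{Steutel}. Indeed, for $n\ge2$ and $0<\pi\le1$, the binomial series gives
\begin{equation}\label{eq:thin}
\sum_{N\ge n}w_N\binom Nn\pi^n(1-\pi)^{N-n}
=\frac{\pi^n}{n!}\sum_{j\ge0}\frac{\Gamma(n-\sigma+j)}{j!}(1-\pi)^j=\pi^\sigma w_n.
\end{equation}
Put $b_p=(\sigma-1)\sum_{n\ge2}w_nv_p(n!)$. This number is positive, and it is finite because $v_p(n!)\le n$ and $\sigma>1$. Multiply~\eqref{eq:thin} by $v_p(n!)$ and sum over $n\ge2$. Since $v_p(0!)=v_p(1!)=0$, we get
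\[
\sum_{N\ge2}w_N\,\mathbb E\,v_p(N_B!)=\frac{b_p}{\sigma-1}P(B)^\sigma.
\]
Therefore, for every prime $p$ and every $a\in L$,
\begin{equation}\label{eq:allprimes}
\sum_{N\ge2}w_N\,\mathbb E\,v_p\bigl(|G^N:G^N_a|\bigr)=b_p\,g_\sigma(a).
\end{equation}

\emph{Step 5: truncation.} By Legendre's formula,
\[
0\le v_p\bigl(|G^N:G^N_a|\bigr)=\sum_{j\ge1}\Bigl(\Bigl\lfloor\frac N{p^j}\Bigr\rfloor-\sum_B\Bigl\lfloor\frac{N_B}{p^j}\Bigr\rfloor\Bigr)\le|\Omega|\log_2N.
\]
So the terms $N>M$ of~\eqref{eq:allprimes} contribute $O(M^{-\sigma}\log M)$, uniformly in $p$. The terms $N\le M$ involve no prime larger than $M$. Hence
\[
\sum_{N=2}^Mw_N\,\mathbb E\,v(G^N)=\sum_{p\le M}p\otimes(b_pg_\sigma+e_p),
\]
where, by~\eqref{eq:unit}, $e_p\preceq\epsilon_Mu$ for a positive number $\epsilon_M=O(M^{-\sigma}\log M)$ independent of $p$. The left side is a finite non-negative combination of valuation vectors, so it lies in $\cC$. Using~\eqref{eq:tsallis} and~\eqref{eq:cyclic}, and removing the multiples of $p\otimes h$, we find that
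\[
\sum_{p\le M}(\epsilon_M-\delta b_p)\,(p\otimes u)\in\cC.
\]
Put $b=\delta\min_{p\le X_0}b_p$, which is positive and independent of $M$. For $M\ge X_0$, another use of~\eqref{eq:cyclic} gives $\epsilon_M\sum_{p\le M}p\otimes u-bz\in\cC$. Adding $\epsilon_M$ times the elements in~\eqref{eq:cost}, for all $p\le M$, we obtain
\[
\Bigl(\epsilon_M\sum_{p\le M}(\varphi(p)+1)-b\Bigr)z\in\cC.
\]
The first term in parentheses is at most $M^{1-\sigma+o(1)}$, which tends to zero. Taking one sufficiently large $M$, we conclude that $-z\in\cC$.

By~\eqref{eq:cost}, it follows that $-(p\otimes u)\in\cC$ for every $p$. For any $x\in V$,
\[
p\otimes x=p\otimes(x+\kappa\|x\|u)-\kappa\|x\|\,(p\otimes u)\in\cC,
\]
by~\eqref{eq:unit} and~\eqref{eq:cyclic}. Hence $\cC=\mathbf V$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Fix $k$ as in Proposition~\ref{prop:phi}. Write $\Phi=\Phi_k$, and let it act on $\mathbf V$ componentwise. Then $h'=\Phi^{-1}h$ is a rational interior point of $K_L$. Let $Y$ be the faithful model in Theorem~\ref{thm:wreath}. Proposition~\ref{prop:cone}, applied to $h'$, gives finitely many group models $G^j$ and numbers $\lambda_j\ge0$, $\tau_p\in\mathbb R$ with
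\[
\sum_j\lambda_jv(G^j)=\sum_p\tau_p\,(p\otimes h')-\Phi^{-1}v(Y).
\]
These conditions on $(\lambda_j,\tau_p)$ form a finite system of linear equations and inequalities with rational coefficients. So there is a rational solution. Let $R\ge1$ be a common denominator of this solution, and let $F$ be the direct product of $R\lambda_j$ copies of each $G^j$. Apply Theorem~\ref{thm:wreath} to $F$. By~\eqref{eq:wreath}, the resulting faithful model $W$ has
\[
v(W)=\Phi v(F)+v(Y)=\sum_pR\tau_p\,(p\otimes h)-(R-1)v(Y).
\]
The model $G=W\times Y^{R-1}$ is faithful, and $v_p(|G:G_a|)=R\tau_ph(a)$ for all $p$ and $a$. Since $h(1)>0$, the integers $R\tau_p$ are non-negative. With $q=\prod_pp^{R\tau_p}$ we have $|G:G_a|=q^{h(a)}$ for all $a\in L$. Finally, $q\ge2$ because $G_1\ne G_0$.
\end{IEEEproof}

\end{document}
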